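# Verifying Active Documents of Unbounded Depth with Rank-Bounded Data Tree Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genest, Muscholl and Wu proved that pattern reachability and termination are decidable for data tree pattern rewriting systems without negated patterns, provided that the DTD is non-recursive and that simple paths in reachable documents have bounded length. We replace these two provisos by a strictly weaker one: a bound on the *rank* of reachable documents. The rank restricts shared data values and the child edges tested by patterns, but it allows unbounded depth and unbounded simple paths. Our algorithms need not know the bound, although for reachability from an infinite set of initial documents they need a bound on the depth or rank of that set. We also show that, for every ordinal $\alpha$ below the small Veblen ordinal, termination at some fixed rank is as hard as acceptance for counter machines whose running time is bounded by the Hardy function $H_\alpha$.

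**Keywords:** active documents, data tree rewriting, recursive DTDs, well-quasi-orders, automated verification.

## 1. Introduction

An active document is an XML tree that evolves by calling services and storing their answers [1]. Answers may contain further calls. If each answer is stored below the call that produced it, as with sub-orders of an order or replies to a message, the document becomes arbitrarily deep. Its leaves also carry identifiers from an infinite domain. Static analysis has to handle both sources of infinity.

Genest, Muscholl and Wu [11] model such documents by *data tree pattern rewriting systems* (DTPRS). Their main theorem states that pattern reachability and termination are decidable under three restrictions: patterns are not negated, the DTD is non-recursive, and simple paths in reachable documents have bounded length. Unlike the earlier analysis of Guarded Active XML [2], this allows any number of service calls. However, each of the last two restrictions bounds the depth of the documents.

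Our first aim is to remove the bound on depth. Some condition must take its place, since [11] proves undecidability both for recursive DTDs and for long paths through data values. Both proofs move along a long chain by exact steps, using child edges or joins. A descendant edge does not provide such a step, because it can skip nodes. We therefore treat the child edges that patterns can test in the same way as shared data values, and allow the other edges to be stretched.

This leads to the *rank* of a document, which measures how many rounds are needed to take it apart. In one round we may detach self-contained parts, nested to any depth, and then delete a few nodes or values from each piece. We show that documents of bounded rank are well-quasi-ordered, and deduce that both problems are decidable for negation-free DTPRS whose reachable documents have bounded rank. Documents with bounded simple paths have bounded rank, so this contains the theorem of [11].

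Our second aim is to measure what is gained. For data-free systems of depth $k$, pattern reachability lies in the fast-growing class $\mathbf F_{\Omega_k}$, where $\Omega_k<\varepsilon_0$ is a tower of $k$ omegas [4]. For termination at bounded rank, we prove lower bounds at every level of the Hardy hierarchy below the small Veblen ordinal, which is far above $\varepsilon_0$.

*Related work:* Data-free tree pattern rewriting of bounded depth is studied in [10]. Graphs with bounded simple paths are well-quasi-ordered by Ding's theorem [7]. This kind of bound also underlies depth-bounded processes [17] and several classes of graph transformation systems [15]. For depth-bounded processes, [23] gives an algorithm that need not know the bound.

Our rank is modeled on a variant of tree-depth that alternates vertex deletion with decomposition into blocks [14]. The well-quasi-order proof uses the minimal bad sequences of Nash-Williams [18], and resembles the closure of labeled well-quasi-ordered graph classes under substitution [3]. Dumas and Lopez [8] characterize labeled well-quasi-ordering for hereditary graph classes of bounded clique-width.

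On the algorithmic side we adapt known tools: the finite reachability tree [9], existential preimages and universal invariants [12, 19], and Pouzet's finite basis argument [20]. The lower bound combines Lepper's rewrite systems [16] with the budget technique for lossy counter machines [21].

*Organization of the paper:* Section 2 recalls the model, and Section 3 gives an example. Section 4 defines the rank and proves decidability. Section 5 proves the lower bound. Two technical proofs are in the appendix.

## 2. Definitions and notations

We use the model of [11]. Let $\Sigma$ be a finite set of tags and $\mathcal D$ an infinite set of data values. A *data tree* is a finite unordered rooted tree whose inner nodes carry tags and whose leaves carry tags or values. We write $u<v$ if $u$ is a proper ancestor of $v$. The *label* of a node is its tag, or the symbol $\mathit{dom}$ if it carries a value. The finitely many values mentioned in a problem instance are its *constants*.

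A *data tree pattern* (DTP) is a tree with child edges and descendant edges. Its nodes carry tags or the wildcard $*$, and its leaves may also carry variables or constants. It comes with a Boolean combination of equalities between its variables. A *matching* maps the pattern into a data tree, respecting the root, the labels, the constants and both kinds of edges. It assigns a value to each variable, and these values must satisfy the constraint. In a *relative* DTP, the image of a distinguished node $\mathit{self}$ is prescribed.

A *query* $\mathit{body}\rightsquigarrow\mathit{head}$ consists of a relative DTP and a tree whose leaves may carry variables of the body. It returns one copy of the head for each assignment of the head's variables that comes from a matching of the body. Our proofs also apply if it returns one copy per matching.

A *rule* has three components:

- a *locator*, which is a relative DTP whose nodes may be marked $\mathit{del}$ (except the root), $\mathit{ren}_a$ or $\mathit{append}$, the last two only on nodes that match tags;
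- a *guard*, which is a Boolean combination of relative DTPs;
- for each node marked $\mathit{append}$, a forest whose leaves may carry tags, constants, variables or queries.

To apply the rule to $T$, choose an injective matching of the locator at which the guard holds. Guards and queries are evaluated in $T$, relative to the image of $\mathit{self}$. Variables of the forests that are not in the locator receive pairwise distinct *fresh* values, which are not constants and do not occur in $T$. Then the marked nodes are renamed, the forests are appended, and the subtrees at nodes marked $\mathit{del}$ are removed.

A *DTPRS* $(\mathcal R,\Delta)$ has a finite set $\mathcal R$ of rules, and $\Delta$ consists of a DTD and a *data invariant*. The DTD specifies the allowed root tags and, for each tag, a Boolean combination of conditions "at least $k$ children have label $b$". The data invariant is a Boolean combination of DTPs. We write $T\to T'$ if a rule transforms $T$ into $T'$ and $T'$ satisfies the data invariant.

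Following the standing assumption of [11, Section 2], the initial trees satisfy $\Delta$ and the rules preserve the DTD. Some such assumption is needed there as well as here: if the DTD could block a step, a query whose head violates the DTD would test that its body has no matching.

A DTPRS is *negation-free* if its guards and its data invariant are positive Boolean combinations of DTPs. Inequalities between values are still allowed inside a DTP. We consider two questions:

- *Pattern reachability:* given a DTP $P$ and a set $\mathit{Init}$ of initial trees, does $P$ match some tree reachable from $\mathit{Init}$?
- *Termination:* given a tree $T_0$, is every run from $T_0$ finite?

The set $\mathit{Init}$ is given as a finite list, or by a DTD and an arbitrary Boolean combination of DTPs.

Let $G(T)$ be the undirected graph obtained from $T$ by adding a vertex for each value, adjacent to the leaves that carry it. The result we improve is the following.

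**Theorem 1 ([11, Theorem 5]).** *Both questions are decidable for negation-free DTPRS with a positive non-recursive DTD, if the simple paths of $G(T)$ have length at most $K$ for all reachable trees $T$.*

## 3. Subcontracting example

Consider a shop in which any order can be partly delegated to a subcontractor, who may delegate in turn. An empty order of customer $C$ is the tree
$$O(C)=\mathrm{Order}(\mathrm{CId}(C),\mathrm{Items},\mathrm{Bill},\mathrm{Subs}).$$
The initial document is $\mathrm{Shop}(\mathrm{Subs})$. Below, $/\!/$ indicates a descendant edge, and marks are written in brackets.

- *New:* $\mathrm{Shop}(\mathrm{Subs}[\mathit{append}\ O(C)])$, where $C$ is fresh.
- *Delegate:* $\mathrm{Shop}(/\!/\mathrm{Order}(\mathrm{CId}(C),\mathrm{Subs}[\mathit{append}\ O(C)]))$.
- *Add:* $\mathrm{Shop}(/\!/\mathrm{Order}(\mathrm{Items}[\mathit{append}\ \mathrm{Item}(X)]))$, where $X$ is fresh.
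- *Charge:* $\mathrm{Shop}(/\!/\mathrm{Order}[\mathit{self}](\mathrm{Bill}[\mathit{append}\ Q]))$, where $Q$ is the query $\mathrm{Shop}(/\!/\mathrm{Order}[\mathit{self}](\mathrm{Items}(\mathrm{Item}(X))))\rightsquigarrow\mathrm{Line}(X)$.
- *Deliver:* $\mathrm{Shop}(/\!/\mathrm{Order}(\mathrm{Items}(\mathrm{Item}[\mathit{del}](X)),\mathrm{Bill}(\mathrm{Line}[\mathit{del}](X))))$.
- *Cancel:* $\mathrm{Shop}(/\!/\mathrm{Order}(/\!/\mathrm{Order}[\mathit{del}]))$.

Whether a bill can contain two lines for the same item is a pattern reachability question. Theorem 1 does not apply, since the depth is unbounded.

The sharing of values is nevertheless well organized. A customer identifier is shared by one hierarchy of orders, and an item identifier stays inside one order. Moreover, no rule tests that an order lies *immediately* below another. The next section turns these observations into a general condition.

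## 4. Rank-bounded DTPRS

Fix a negation-free DTPRS and, for reachability, a target $P$. The *type* of a tree edge is the pair formed by the labels of the parent and the child. The *rigid* types form the least set such that:

- **(R1)** a type is rigid if it is compatible with the ends of some child edge in a pattern of the system or in $P$;
- **(R2)** if a locator node with label $a$ or $*$ is marked $\mathit{ren}_{a'}$, then replacing an occurrence of $a'$ by $a$ in a rigid type gives a rigid type.

This set is computable. An edge is *rigid* if its type is rigid.

A *linked forest* $X$ consists of a finite rooted forest and a finite set of *links*, each attached to some set of nodes. We regard it as a graph whose vertices are the nodes and links, and whose edges are the forest edges and attachments. For a set $W$ of vertices, $X[W]$ is the linked forest induced by $W$. A node whose parent is outside $W$ becomes a root.

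The linked forest $X(T)$ of a data tree is $T$ with two kinds of links. There is one link for each value, attached to the leaves that carry it, and one for each rigid edge, attached to its two ends.

Suppose that some trees of a linked forest $X$ have been chosen as *tracks*. A set $M$ of vertices is a *region* if:

- every edge with exactly one end in $M$ is a forest edge of a track, and its child end is the one in $M$;
- each track contains at most one such edge.

The parent ends of these edges are the *anchors* of $M$. A region is closed under descendants. It meets each track in a full subtree or not at all, and these subtrees are the tracks of $X[M]$. With one track, the typical region is a sub-document that shares nothing with its surroundings. Several tracks allow, for instance, a sub-document to be detached together with its copies.

Given pairwise disjoint regions, the *torso* is obtained by replacing each region $M$ by one new link $\lambda_M$, attached to the anchors of $M$.

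Let $\mathcal C$ be a class of linked forests. By induction on size, a linked forest $X$ with tracks is *$\mathcal C$-nested* if it has pairwise disjoint, nonempty, proper regions $M_1,\dots,M_p$, with $p\ge0$, such that the torso is in $\mathcal C$ and each $X[M_i]$ is $\mathcal C$-nested. For $K\geq1$ we define two operations:

- **Nesting:** $\mathrm{Nest}_K(\mathcal C)$ consists of the linked forests that are $\mathcal C$-nested for some choice of at most $K$ tracks.
- **Deletion:** $\mathrm{Del}_K(\mathcal C)$ consists of the linked forests that become a possibly empty disjoint union of members of $\mathcal C$ after removing at most $K$ vertices.

Put
$$\mathcal C^K_0=\emptyset,\qquad \mathcal C^K_{r+1}=\mathrm{Nest}_K(\mathrm{Del}_K(\mathcal C^K_r)).$$
The *rank* of $X$ is the least $K$ such that $X\in\mathcal C^K_K$. The rank of a data tree $T$ is the rank of $X(T)$.

Both operations are monotone, and their result contains their argument. Hence $\mathcal C^K_r$ grows with $K$ and $r$, and both operations preserve bounded rank. Notice that one application of $\mathrm{Nest}_K$ allows regions to be nested to any depth.

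Our main result is the following.

**Theorem 2.** *For negation-free DTPRS, with a possibly recursive DTD:*

1. *Termination from $T_0$ is decidable if the trees reachable from $T_0$ have bounded rank.*
2. *Pattern reachability from $\mathit{Init}$ is decidable if the trees reachable from $\mathit{Init}$ have bounded rank. Here $\mathit{Init}$ is a finite list, or comes with a bound on the depth or on the rank of its own members.*

*Neither algorithm is given a bound on the rank of the reachable trees.*

Some assumption on $\mathit{Init}$ is to be expected, since satisfiability of a Boolean combination of DTPs under a DTD is undecidable [6].

Before proving the theorem, we give a simple criterion for bounded rank. Let $S$ be a set of values. A tree edge is *$S$-free* if it is not rigid and no value outside $S$ occurs both below the edge and elsewhere in the tree.

**Proposition 3.** *Let $K\ge1$ and $|S|\le K$. Suppose that every simple path of $G(T)-S$ without $S$-free edges has length at most $K$. Then $T$ has rank at most $K+4$.*

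*Proof.* Remove the links of $S$ from $X(T)$, and take the whole tree as the only track. The nodes below an $S$-free edge, together with their links, form a region. Any two of these regions are nested or disjoint.

Each resulting torso consists of a connected subgraph $H$ of $G(T)-S$ without $S$-free edges, together with some further links. Each further link is attached to one node or to two adjacent nodes. A depth-first search tree of $H$ has height at most $K$, and every edge of $H$ joins two vertices that are comparable in it. Removing its root therefore splits the torso into the search subtrees, each with its further links, and isolated links.

A single link is in $\mathcal C^K_1$. By induction, a search subtree of height $h$ with its further links is in $\mathcal C^K_{h+2}$. So all torsos are in $\mathcal C^K_{K+2}$. The nesting and the removal of $S$ cost one round each. ∎

With $S=\emptyset$, Proposition 3 shows that bounded simple paths imply bounded rank, whichever edges are rigid. A non-recursive DTD supplies a bound on the depth of the initial trees. Thus Theorem 2 implies Theorem 1.

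The example shows that the extension is strict. Remove the root, its child and the link between them. What remains is the disjoint union of the top-level orders. In each of them, let $S$ contain the customer identifier. Then all edges from Subs to Order are $S$-free. Inside one order, removing the nodes Order, Items and Bill leaves trees of diameter at most four, so its simple paths have bounded length. Hence the reachable documents have bounded rank.

Proposition 3 also gives a syntactic criterion. If the documents have no data and the rigid types form an acyclic relation on $\Sigma$, then every document has rank at most $2|\Sigma|+4$.

We now turn to the proof of Theorem 2. View a data tree as a structure over the following signature $\sigma$:

- unary predicates for the root, for each label and for each constant;
- the ancestor relation $u<v$;
- the relation $u\lhd v$, meaning that $v$ is a child of $u$ and the edge is rigid;
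- the relation $u\sim v$, meaning that $u$ and $v$ carry the same value.

An *embedding* is an injective map that preserves and reflects all these relations. We write $T\preceq T'$ if $T$ embeds into $T'$. In contrast with [11], a non-rigid edge may be mapped to a long path.

A sequence $x_0,x_1,\dots$ in a quasi-order is *bad* if there are no $i<j$ with $x_i\le x_j$. A *well-quasi-order* (wqo) is a quasi-order without infinite bad sequences.

**Theorem 4.** *For every $K$ and every finite set of colors, the data trees of rank at most $K$ with colored nodes are well-quasi-ordered by color-preserving embeddings.*

We assume Theorem 4 in Section 4.1 and prove it in Section 4.2.

### 4.1 Well-structure of rank-bounded DTPRS

An *existential* formula has the form $\exists\bar x\,\varphi$, where $\varphi$ is a quantifier-free $\sigma$-formula. Such formulas are preserved by embeddings. By (R1), the child edges in the patterns of the system and in $P$ can be expressed with $\lhd$. Their matchings are therefore defined by quantifier-free formulas. Consequently the guards, the data invariant and $P$ are existential.

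**Proposition 5.** *From an existential sentence $\psi$ one can compute an existential sentence $\mathrm{pre}(\psi)$ that holds in a data tree $T$ iff $T\to T'$ for some $T'\models\psi$.*

*Proof.* It suffices to treat one rule. Let $\bar z$ stand for the images of the locator nodes. An existential formula states that $\bar z$ is an injective matching at which the guard holds. The result $T'$ is determined by $\bar z$, up to the choice of fresh values.

We name the nodes of $T'$ by pairs $(\kappa,\bar y)$, where $\kappa$ ranges over a finite set and $\bar y$ is a tuple of nodes of $T$.

- An old node $y$ has the name $(\mathrm{old},y)$.
- For a node written explicitly in an appended forest, $\kappa$ gives the locator node and the position in the forest. The tuple $\bar y$ is empty.
- For a node of a query answer, $\kappa$ gives the locator node, the position of the query and the node of the head. The tuple $\bar y$ is a matching of the body that produces this copy of the head.

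A name is valid if its old node, or the node at which it is appended, lies in no deleted subtree, and if in the third case $\bar y$ is a matching. This condition is quantifier-free in $\bar z,\bar y$. We check that each atomic statement about validly named nodes is quantifier-free too.

*Equality.* The components $\kappa$ must agree. For old nodes, the nodes must agree. For query answers, the matchings must produce the same copy. This is expressed by $\sim$ on the head variables, or by equality of the tuples if there is one copy per matching.

*Root and labels.* The root is unchanged. The label of a new node is given by $\kappa$. An old node keeps its label unless it equals a renamed component of $\bar z$.

*Ancestors.* The order on old nodes is unchanged. An old node $y$ is above a node appended at $z$ iff $y\le z$. No new node is above an old one. Between new nodes, the order is determined by the components $\kappa$ and by whether they lie in the same copy of a head.

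*Values.* Each data leaf receives the value of a specified node among $\bar z,\bar y$, a constant, or a specified fresh value. This determines $\sim$ and the predicates for constants.

*Rigid edges.* Edges into new nodes are determined in the same way as their ancestors, and the labels tell whether they are rigid. An edge between old nodes was already an edge of $T$. If it is rigid in $T'$, then it was rigid in $T$, by (R2). So $u\lhd v$ holds in $T'$ iff it holds in $T$ and the new type is rigid.

Now write the conjunction of $\psi$ and the data invariant as $\exists x_1\cdots x_k\,\varphi$. Take the disjunction over all $\kappa_1,\dots,\kappa_k$. In each disjunct, quantify $\bar z,\bar y_1,\dots,\bar y_k$ existentially, require the condition on $\bar z$ and the validity of the names, and translate the atoms of $\varphi$. ∎

**Proposition 6.** *If $T\preceq T'$ and $T\to U$, then $T'\to U'$ for some $U'$ with $U\preceq U'$.*

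*Proof.* Let $\psi$ be the existential sentence saying that $U$ embeds. Then $\mathrm{pre}(\psi)$ holds in $T$, and hence in $T'$. ∎

*Proof of Theorem 2(1).* Up to isomorphism of $\sigma$-structures, a tree has finitely many successors, and they are computable. Unfold the runs from $T_0$. If some branch contains trees $T\to^+T'$ with $T\preceq T'$, then repeated use of Proposition 6 gives an infinite run, and we stop. If the unfolding is completed without such a pair, the system terminates.

One of these cases must occur. Otherwise König's lemma gives an infinite branch that is a bad sequence, contrary to Theorem 4. ∎

For reachability we need a test on the initial trees. Its proof is in the appendix.

**Proposition 7.** *For $\mathit{Init}$ as in Theorem 2, it is decidable whether some tree of $\mathit{Init}$ satisfies a given existential sentence.*

Call an existential sentence $\chi$ a *certificate* if no initial tree satisfies it and the implications
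$$P\Rightarrow\chi,\qquad \mathrm{pre}(\chi)\Rightarrow\chi$$
hold in all finite nonempty $\sigma$-structures.

Being a certificate is decidable. The first condition is covered by Proposition 7. If an implication between existential sentences fails in a structure, it also fails in the substructure formed by the witnesses of its premise. So only finitely many structures have to be inspected.

**Proposition 8.** *If a certificate exists, then $P$ is unreachable. The converse holds if the reachable trees have bounded rank.*

*Proof.* Let $\chi$ be a certificate. By induction on runs, no reachable tree satisfies $\chi$. Hence none satisfies $P$.

For the converse, let $D$ be the class of finite $\sigma$-structures that embed into some reachable tree. We show by Pouzet's argument [20] that there are only finitely many minimal structures outside $D$, up to isomorphism.

Suppose that $A_0,A_1,\dots$ are pairwise non-isomorphic minimal structures outside $D$, each with at least two elements. Choose $a_i\in A_i$, and identify $A_i-a_i$ with a substructure of a reachable tree $T_i$. Color each element $a$ of this substructure by the set of atomic formulas that the pair $(a,a_i)$ satisfies in $A_i$. Give all other nodes of $T_i$ one additional color.

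By Theorem 4, there is a color-preserving embedding of some $T_i$ into some $T_j$ with $i<j$. It maps $A_i-a_i$ into $A_j-a_j$, and sending $a_i$ to $a_j$ extends this to an embedding of $A_i$ into $A_j$. Since $A_j$ is minimal, the two structures are isomorphic, a contradiction.

Let $\chi$ say that one of these finitely many minimal structures embeds. It holds exactly outside $D$, so it fails in all reachable trees. Hence $\mathrm{pre}(\chi)$ also fails in all reachable trees, and so does $P$ if it is unreachable. Being existential, both then fail throughout $D$. Thus $\chi$ is a certificate. ∎

*Proof of Theorem 2(2).* Run two searches in parallel. The first tests, for $n=0,1,\dots$, whether an initial tree satisfies $\mathrm{pre}^n(P)$. It succeeds iff $P$ is reachable. The second enumerates existential sentences and looks for a certificate. By Proposition 8, it succeeds iff $P$ is unreachable. ∎

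### 4.2 Well-quasi-ordering for data trees of bounded rank

Consider linked forests whose vertices are labeled in a wqo $Q$. An *embedding* maps nodes to nodes and links to links, injectively. It preserves and reflects both the ancestor order and attachment, and it sends each vertex to one with a greater or equal label.

A class of linked forests is *labeled-wqo* if, for every wqo $Q$, its $Q$-labeled members are well-quasi-ordered by embeddings. We show that both operations in the definition of rank preserve this property.

**Proposition 9.** *If $\mathcal C$ is labeled-wqo, then so is $\mathrm{Del}_K(\mathcal C)$.*

*Proof.* By Higman's lemma [13], finite sequences over a wqo are well-quasi-ordered by subsequence embedding. Hence the disjoint unions of members of $\mathcal C$ form a labeled-wqo class. A finite union of labeled-wqo classes is labeled-wqo. It therefore suffices to treat the addition of one vertex.

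Let $X_0,X_1,\dots$ be labeled linked forests with vertices $w_i$ such that all $X_i-w_i$ belong to one labeled-wqo class. Passing to a subsequence, we may assume that the $w_i$ are all nodes or all links, and that their labels are non-decreasing. Extend the label of every other vertex by three bits, compared by equality. They record whether it is an ancestor of $w_i$, a descendant of $w_i$, or joined to $w_i$ by an attachment.

For some $i<j$ there is an embedding of $X_i-w_i$ into $X_j-w_j$. Extend it by $w_i\mapsto w_j$. The bits account for all relations involving $w_i$. For other nodes, $x<y$ holds in $X_i$ iff it holds in $X_i-w_i$ or $x<w_i<y$. The same is true in $X_j$, so the extended map is an embedding. ∎

**Proposition 10.** *If $\mathcal C$ is labeled-wqo, then so is $\mathrm{Nest}_K(\mathcal C)$.*

*Proof.* Give the tracks distinct numbers from $\{1,\dots,K\}$. Add to the label of each vertex its track number, or $0$ if it lies on no track. These numbers are compared by equality and are inherited by regions.

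Suppose that there is an infinite bad sequence of such labeled $\mathcal C$-nested forests. Choose one, $X_0,X_1,\dots$, in which each $X_i$ has as few vertices as possible given its predecessors. Fix regions witnessing that each $X_i$ is $\mathcal C$-nested. Let $\mathcal S$ be the set of all the labeled forests $X_i[M]$ obtained in this way.

**The set $\mathcal S$ is a wqo.** Otherwise, take an infinite bad sequence $Y_0,Y_1,\dots$ in $\mathcal S$, where $Y_k$ comes from $X_{i_k}$. After dropping an initial segment, we may assume that $i_0$ is the least of the indices $i_k$. Since regions are closed under descendants, $Y_k$ embeds into $X_{i_k}$. Therefore
$$X_0,\dots,X_{i_0-1},Y_0,Y_1,\dots$$
is bad. But $Y_0$ is smaller than $X_{i_0}$, a contradiction.

**Construction of a map.** In the torso of $X_i$, label each new link $\lambda_M$ by $X_i[M]\in\mathcal S$, and keep the other labels. All these labels lie in the disjoint union of two wqos. Since $\mathcal C$ is labeled-wqo, the torso of some $X_i$ embeds into the torso of some $X_j$ with $i<j$.

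This embedding sends each $\lambda_M$ to a link $\lambda_{M'}$ such that $X_i[M]$ embeds into $X_j[M']$. Distinct regions $M$ give distinct regions $M'$. Combine these embeddings of regions with the map on the vertices outside the regions. We obtain an injective map $\phi:X_i\to X_j$ that respects labels.

**Attachment.** No attachment crosses the boundary of a region. Hence $\phi$ preserves and reflects attachment.

**Ancestor order.** For two nodes in the same region, or two nodes of the torso, the order is preserved and reflected by construction. It remains to consider nodes $x\in M$ and $y\notin M$. Then $\phi(x)\in M'$ and $\phi(y)\notin M'$. Since regions are closed under descendants, both $x<y$ and $\phi(x)<\phi(y)$ fail.

If $x$ and $y$ do not lie on a common track, neither do their images. Only tracks cross the boundary of a region, so $y<x$ and $\phi(y)<\phi(x)$ both fail.

Suppose that they lie on a common track. Then $M$ has an anchor $u$ on this track, and $u$ belongs to the torso. The node $\phi(u)$ is attached to $\lambda_{M'}$ and has the same track number as $u$. So it is the anchor of $M'$ on the corresponding track. Consequently
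$$y<x\iff y\le u,\qquad \phi(y)<\phi(x)\iff\phi(y)\le\phi(u).$$
If $y$ is in the torso, the right-hand sides are equivalent. If $y$ is in another region, both fail.

Thus $\phi$ is an embedding, which contradicts the choice of the sequence. ∎

*Proof of Theorem 4.* By Propositions 9 and 10, the class $\mathcal C^K_K$ is labeled-wqo. Label each node of $X(T)$ by its color and its unary predicates. Label each link by its kind, value or edge. It suffices to check that an embedding $\phi:X(T)\to X(T')$ preserves and reflects $\sim$ and $\lhd$.

Each data leaf is attached to exactly one value link, and $\phi$ is injective on links. This gives the claim for $\sim$. If $u\lhd v$, the link of this edge forces $\phi(u)\lhd\phi(v)$. Conversely, suppose that $\phi(u)\lhd\phi(v)$. Then $u<v$ and no node lies between them. So $(u,v)$ is an edge of the same type, and $u\lhd v$. ∎

## 5. Hardness of termination

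We now show that systems of bounded rank can run for an extremely long time and still terminate, and that this yields lower bounds.

A finite term rewriting system is *totally terminating* if its symbols can be interpreted in a nonempty well-ordered set $A$ so that:

- each symbol $f$ denotes a function $f_A$ that is strictly increasing in every argument;
- for each rule $l\to r$, the value of $l$ exceeds that of $r$ under every assignment.

Since $A$ is well-ordered, the first condition implies $f_A(a_1,\dots,a_m)\ge a_i$ for all $i$. Let $\mathrm{dl}(n)$ be the maximal length of a derivation from a ground term of depth at most $n$.

**Theorem 11 (Lepper [16]).** *For every $\alpha$ below the small Veblen ordinal, there is a finite totally terminating system whose function $\mathrm{dl}$ eventually dominates the Hardy function $H_\alpha$.*

In the next theorem, counter machines start with all counters at zero.

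**Theorem 12.** *For every $\alpha$ below the small Veblen ordinal, there is a $K$ with the following property. From a counter machine $M$ and a sufficiently large $n$, given in unary, one can compute in exponential time a negation-free DTPRS and a tree $T_0$ such that:*

1. *if $M$ accepts within $H_\alpha(n)$ steps, there is an infinite run from $T_0$;*
2. *if $M$ does not accept, every run from $T_0$ is finite;*
3. *every tree reachable from $T_0$ has rank at most $K$.*

*The DTPRS has no guards and no queries, and its invariant is trivial.*

*Proof.* Fix a system given by Theorem 11. Replace each rule $l\to x$, where $x$ is a variable, by its instances $x:=f(y_1,\dots,y_m)$ for all symbols $f$, with new variables $y_i$. This does not change ground rewriting. So we may assume that no right-hand side is a variable.

The DTPRS has two phases. The first simulates term rewriting and earns two tokens per step. The second uses these tokens to simulate $M$.

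**Documents.** A *slot* is a node with tag $s_i$ that has a data leaf, its unique identifier. We write $\langle X\rangle$ for the slot with identifier $X$. A *symbol node* with tag $f$ of arity $m$ has slots with tags $s_1,\dots,s_m$ as its children. Every symbol node is a child of a slot.

The tag of the root is a control state. Its children are Old, New, Budget, Clock, and one node per counter of $M$. Each of Old and New has one *top slot*, with tag $s_0$.

The node Old also has *tasks* as children. A task $(X_1,\dots,X_p;Y_1,\dots,Y_q)$ is a node with tag $\mathrm{task}_{p,q}$ and $p+q$ data leaves. The $X_i$ identify slots below Old, and the $Y_j$ identify slots below New. Intuitively, the task asks for a term found in all its old slots to be copied into all its new slots. The numbers $p,q\ge1$ are bounded in terms of the fixed rewriting system.

In $T_0$ the state is *scan*, there are no tokens, and the top slot of New has no symbol child. The only task joins the two top slots. Below Old, each slot with at most $n$ symbol nodes above it has one child for every symbol. Thus every ground term of depth at most $n$ can be read in Old by choosing one child at each slot visited.

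**Rules of the first phase.** Slots named by a task are matched as descendants of Old or New, with one rule for each choice of their tags. Newly created slots receive fresh identifiers.

- *Copy*, in state *scan* or *done*. Match a task $(X_1,\dots,X_p;Y_1,\dots,Y_q)$. For one symbol $f$, match a descendant $f(\langle X_i^1\rangle,\dots,\langle X_i^m\rangle)$ of each $\langle X_i\rangle$. Append $f(\langle Y_j^1\rangle,\dots,\langle Y_j^m\rangle)$ to each $\langle Y_j\rangle$. Replace the task by the tasks $(X_1^k,\dots,X_p^k;Y_1^k,\dots,Y_q^k)$ for $1\le k\le m$.
- *Apply* $l\to r$, from *scan* to *done*. Match a task $(X;Y)$. Below $\langle X\rangle$, match the encoding of $l$, using descendant edges from slots to symbols and a bare slot for each variable occurrence. Append the encoding of $r$ to $\langle Y\rangle$. Replace the task by one task for each variable of $r$, joining all its occurrences in $l$ to all its occurrences in $r$.
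- *Switch*, from *done* to *scan*. Delete Old with its tasks, and rename New to Old. Create another New with an empty top slot, and a task joining the two top slots. Append two tokens to Budget.
- *Stop*, from *scan*. Delete Old and New, and start the second phase.

No edge from a slot to a symbol node is rigid. By induction, the slots named by current tasks are pairwise distinct and incomparable. Below New, these slots have no symbol child, and every other slot has exactly one.

Call the steps up to and including the next *Switch* a *pass*. If a term $t$ can be read in Old and rewrites to $t'$, then some pass produces exactly $t'$. It copies down to the redex, applies the rule, and completes all tasks. So the first phase can earn $2\,\mathrm{dl}(n)\ge2H_\alpha(n)$ tokens.

**The first phase always terminates.** Each *Copy* or *Apply* replaces a task by finitely many tasks whose old slots are deeper. Hence there are only finitely many steps without a *Switch*.

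Define values in $A$ from the leaves upwards. A symbol node applies $f_A$ to the values of its slots. A slot has the greatest value of its symbol children, or $\min A$ if it has none. Values do not increase along downward paths. Write $\mathrm{val}(X)$ for the value of $\langle X\rangle$.

The *potential* is the value that the top slot of New would have if each new slot of a task were assigned the least value of that task's old slots. It is strictly increasing in each assigned value. At the start of a pass, it equals the value of the top slot of Old.

A *Copy* does not increase the potential, because for every $i$,
$$f_A\big(\min_h\mathrm{val}(X_h^1),\dots,\min_h\mathrm{val}(X_h^m)\big)\le f_A\big(\mathrm{val}(X_i^1),\dots,\mathrm{val}(X_i^m)\big)\le\mathrm{val}(X_i).$$

For an *Apply*, assign to each variable the least value of the slots matched by its occurrences in $l$. By induction on $l$, the value of $l$ under this assignment is at most $\mathrm{val}(X)$. After the step, the contribution of $\langle Y\rangle$ is the value of $r$ under this assignment, which is strictly smaller. So the potential decreases.

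Each *Switch* is preceded by an *Apply* in the same pass, and the actual value of the top slot of New is at most the potential. Hence the value of the top slot of Old decreases strictly from pass to pass. As $A$ is well-ordered, there are finitely many passes.

**The second phase.** This phase uses the budget technique of [21] and proceeds in rounds. Each round starts $M$ with empty counters and an empty Clock. Every simulated instruction moves one token from Budget to Clock. In addition:

- an increment moves a token from Budget to the counter;
- a decrement moves a token from the counter to Budget;
- a zero test deletes the counter node and creates an empty one.

After acceptance, tokens may be moved one at a time from Clock and the counters to Budget. A final rule empties Clock and the counters and starts the next round.

If $M$ accepts within $H_\alpha(n)$ steps, then $2H_\alpha(n)$ tokens suffice to repeat a faithful round forever. This proves (1).

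Conversely, an infinite run must enter the second phase. Every round is finite, so the run completes infinitely many rounds. The total number of tokens never increases in this phase, so some completed round loses none. All its zero tests are correct, and therefore $M$ accepts. This proves (2).

Statement (3) is proved in the appendix. ∎

## 6. Conclusion

Negation-free data tree rewriting does not need a bound on depth or on simple paths for pattern reachability and termination to be decidable. It is enough that the reachable documents have bounded rank, subject to the assumption on initial trees in Theorem 2. This class strictly contains that of [11], and its termination problem has lower bounds throughout the Hardy hierarchy below the small Veblen ordinal.

Like the bound on simple paths, bounded rank is a semantic hypothesis. We have given sufficient criteria for it, but no general test. We have also proved no complexity upper bound, and Theorem 12 concerns termination only. The exact complexity of both problems at each rank remains open.

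## References

[1] S. Abiteboul, O. Benjelloun, T. Milo. The Active XML project: an overview. *VLDB Journal* 17, 2008.

[2] S. Abiteboul, L. Segoufin, V. Vianu. Static analysis of active XML systems. *PODS*, 2008.

[3] A. Atminas, V. Lozin. Labelled induced subgraphs and well-quasi-ordering. *Order* 32, 2015.

[4] A. R. Balasubramanian, F. Schmidt. The complexity of nested reset counter systems. *LICS*, 2026. arXiv:2605.14850.

[5] B. Courcelle, J. Engelfriet. *Graph Structure and Monadic Second-Order Logic.* Cambridge University Press, 2012.

[6] C. David. Complexity of data tree patterns over XML documents. *MFCS*, 2008.

[7] G. Ding. Subgraphs and well-quasi-ordering. *Journal of Graph Theory* 16, 1992.

[8] M. Dumas, A. Lopez. Well-quasi-ordered classes of bounded clique-width. *LICS*, 2026. arXiv:2601.18571.

[9] A. Finkel, Ph. Schnoebelen. Well-structured transition systems everywhere! *Theoretical Computer Science* 256, 2001.

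[10] B. Genest, A. Muscholl, O. Serre, M. Zeitoun. Tree pattern rewriting systems. *ATVA*, 2008.

[11] B. Genest, A. Muscholl, Z. Wu. Verifying recursive active documents with positive data tree rewriting. arXiv:1003.1010, 2010.

[12] S. Ghilardi, S. Ranise. Backward reachability of array-based systems by SMT solving: termination and invariant synthesis. *Logical Methods in Computer Science* 6(4), 2010.

[13] G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) 2, 1952.

[14] T. Huynh, G. Joret, P. Micek, M. Seweryn, P. Wollan. Excluding a ladder. *Combinatorica* 42, 2022.

[15] B. König, J. Stückrath. A general framework for well-structured graph transformation systems. *CONCUR*, 2014.

[16] I. Lepper. Simply terminating rewrite systems with long derivations. *Archive for Mathematical Logic* 43, 2004.

[17] R. Meyer. On boundedness in depth in the π-calculus. *IFIP TCS*, 2008.

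[18] C. St. J. A. Nash-Williams. On well-quasi-ordering finite trees. *Proc. Cambridge Philos. Soc.* 59, 1963.

[19] O. Padon, N. Immerman, S. Shoham, A. Karbyshev, M. Sagiv. Decidability of inferring inductive invariants. *POPL*, 2016.

[20] M. Pouzet. Un bel ordre d'abritement et ses rapports avec les bornes d'une multirelation. *C. R. Acad. Sci. Paris* 274, 1972.

[21] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.

[22] N. Robertson, P. D. Seymour. Graph minors II: algorithmic aspects of tree-width. *Journal of Algorithms* 7, 1986.

[23] T. Wies, D. Zufferey, T. A. Henzinger. Forward analysis of depth-bounded processes. *FoSSaCS*, 2010.

## Appendix

*Proof of Proposition 7.* The case of a finite list is immediate. Let $\psi$ be the given sentence.

**A bound on the depth is given.** We use a small-model argument, as in [2, 6]. Let $T\in\mathit{Init}$ satisfy $\psi$. Mark the root and witnesses for $\psi$. For each DTP in the description of $\mathit{Init}$ that matches $T$, mark one matching. Mark all ancestors of marked nodes.

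Let $m$ be the largest threshold in the DTD of $\mathit{Init}$. Proceeding from the root downwards, for each marked node and each label, mark further children with that label until at least $m$ of them, or all of them, are marked.

The marked nodes form a prefix of $T$ whose depth and degree have computable bounds. It satisfies $\psi$ and the DTD. Among the DTPs describing $\mathit{Init}$, it matches exactly those that match $T$. So it suffices to inspect finitely many trees, up to renaming of non-constant values.

**A bound on the rank is given.** We first compute a bound on the tree-width [22]. Suppose that the members of $\mathcal C$ have tree decompositions with bags of size at most $w\ge1$. For $\mathrm{Del}_K(\mathcal C)$, bags of size $w+K$ suffice: add the deleted vertices to all bags.

We show by induction that a $\mathcal C$-nested forest $X$ with at most $K$ tracks has a decomposition with bags of size at most $K(w+1)$, one of which contains all track roots. Start with a decomposition of the torso. Replace each $\lambda_M$ by the anchors of $M$, and add the track roots of $X$ to every bag. The bags containing an anchor remain connected, since it was adjacent to $\lambda_M$.

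For each region $M$, create a bag consisting of its anchors and the track roots of $X[M]$. Join it to a bag that contained $\lambda_M$, and to the bag containing those roots in the decomposition of $X[M]$. This bag covers the edges leaving $M$ and has size at most $2K$. A track root of $X$ that lies in $M$ is also a track root of $X[M]$, so its bags are connected too. This completes the induction.

Since $G(T)$ is a subgraph of $X(T)$, we obtain a computable bound on the tree-width of $G(T)$ for $T\in\mathit{Init}$. Direct the tree edges of $G(T)$, and record tags, constants and the kinds of vertices as labels. The property of being the graph of a tree in $\mathit{Init}$ that satisfies $\psi$ is then expressible in monadic second-order logic. Given such a sentence and a number $k$, it is decidable whether the sentence has a finite model of tree-width at most $k$ [5]. ∎

*Proof of Theorem 12(3).* All bounds below depend only on the fixed term rewriting system. In the second phase, the trees have depth at most two and no data, so Proposition 3 applies. Let $T$ be a tree of the first phase.

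**Plain forests.** Call $X(T)[W]$ *plain* if $W$ contains only slots, their identifier leaves, symbol nodes and links. In a plain forest, every link is attached to at most one node or to two adjacent nodes. So each component is an isolated link or a single tree with its links.

Take this tree as the only track. The subtree of each non-root symbol node, with its links, is a region, because the edge above it is not rigid. Each slot has boundedly many children, so the resulting torsos have bounded size. Hence plain forests have bounded rank.

**Separating the tasks.** Remove from $X(T)$ the root and the nodes Old, New and Budget. If *Apply* has occurred in the current pass, also remove the symbol nodes that it matched or created. This is a bounded number of vertices. Each token, each counter node and Clock now lies in a component with at most two vertices. Every other component without a task is plain.

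The *founding tasks* are the first task of the pass and those created by *Apply*. The *family* of a founding task consists of it and the tasks derived from it by *Copy* steps. After the removal, the slots of the founding tasks are the roots of pairwise distinct trees.

Every task of a family names one slot in each tree of its founding task. Indeed, no removed symbol node lies below a variable slot of *Apply*. Moreover, all removed symbol nodes lie below the slots of the task consumed by *Apply*, and no task of the first family names a proper descendant of those slots.

Thus a component containing a task consists of the $p+q$ trees of one founding task, the current tasks of its family, and their links.

**Decomposing such a component.** Take these $p+q$ trees as tracks. For each *Copy* step of the family, form the set consisting of:

- the subtrees, in the remaining forest, of the $p+q$ symbol nodes that it matched or created;
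- the current tasks of the family derived from this step, with their leaves;
- all links attached to these nodes.

The current tasks that name slots in these subtrees are exactly those derived from the step. So the only edges leaving the set are the non-rigid edges above the $p+q$ symbol nodes, one per track. The set is therefore a region. Any two of these regions are nested or disjoint.

In each resulting torso, the number of new links and tasks is at most the maximal arity of a symbol, or one for the outermost torso. Removing these links and the nodes of these tasks leaves a plain forest. Hence the component belongs to $\mathrm{Nest}_{k}(\mathrm{Del}_{k}(\mathcal P))$ for a fixed $k$, where $\mathcal P$ is the class of plain forests.

All components thus have bounded rank. One more application of deletion bounds the rank of $X(T)$. ∎
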